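# Robust Claims Without Short Stable Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Prover-estimator debate saves human effort on claims that break down into stable steps. One might hope that every claim which is insensitive to errors in the evidence has a short breakdown of this kind. We give an explicit counterexample, in which the failure is abrupt. For each even $k$ between $100\log N$ and $N^{1/20}$, we construct a promise problem about $N$ black-box measurements that is decided by an efficient, $O(1)$-stable rule. It has a stable argument of length $O(k\log^2N)$ and constant cost. Yet stable arguments of length at most $k/10$, whose leaves each read one measurement, have cost at least $N/\mathrm{poly}(k)$. The condition on leaves excludes long implicit proofs.

A second debater does not help if the evidence can change slightly. Suppose up to $\mathrm{poly}(k)$ random measurements may be redrawn during the debate, in full view of two unbounded debaters. Then every public debate of length at most $k/10$, with the judge reading at the end, must read $N/\mathrm{poly}(k)$ measurements. Neither lower bound uses a hardness assumption.

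## 1 Introduction

Scalable oversight asks how a person can supervise work that rests on more evidence than they can inspect. In debate [1], two AI systems narrow their disagreement until one human judgment settles it. The obfuscated arguments problem [2] is that a dishonest debater can choose subclaims on which its opponent cannot locate the error.

Brown-Cohen, Irving, Piliouras, Chen, Li and Xun [3] address this with prover-estimator debate. Their honest prover must use *stable* steps, meaning that doubt $\epsilon$ about each subclaim creates doubt at most $\rho\epsilon$ about the conclusion. With $d$ levels of recursion, the cost of oversight is governed by $\rho^d$. They ask which problems admit stable decompositions. They also raise the hope that problems split into delicate ones, suited to formal proof, and error-tolerant ones, suited to their protocol.

As a test of that hope, imagine an AI that has studied $N$ laboratory measurements. It reports that they are far from generic, because many of them fall into small families, each lying along a low-degree curve. This conclusion survives the corruption of a constant fraction of the data. There is also an easy way to defend it: when challenged on a measurement, name its curve and the other members of its family, and let the judge spot-check them.

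Now suppose the debate is slightly too short to name a curve. Recursion is meant for this situation, since it explores an argument without writing it down. We show that here it saves almost no judgments.

**Our Approach.** We bound all short decompositions at once, by viewing each as a game whose value is a function of the evidence. We prove that, once a little noise is inserted between moves, no short game distinguishes generic measurements from measurements with hidden curves. A stable argument barely notices such noise, so it cannot distinguish them either. The same proof handles games with two opposing players.

**Our Results.** The *length* of an argument counts the bits that the prover chooses along one branch, plus $\log N$ per level. Its *cost* generalizes $\rho^d$. For the hidden curves problem with degree parameter $k$, we show the following.

1. **A threshold for stable arguments.** Length $O(k\log^2N)$ allows cost 12. Length at most $k/10$ forces cost $N/(t\cdot\mathrm{poly}(k))$, where each leaf reads at most $t$ measurements.
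2. **A threshold for two debaters.** If $\mathrm{poly}(k)$ random measurements may be redrawn while the debaters talk, the same jump occurs for the number of measurements read in a public debate. The debaters are unbounded and equally informed, and the judge reads at the end. For a single prover, no redrawing is needed.

For polylogarithmic $k$, shortening the argument by a factor of $O(\log^2N)$ thus raises its cost from a constant to $N/\mathrm{polylog}(N)$.

The protocol of [3] can also query an *implicit proof*, by calling the prover with no debate context. Our bound covers this when every leaf, including the proof bits it uses, is determined by a short witness and $t$ measurements. It does not cover a long implicit proof whose bits each summarize most of the evidence.

## 2 Related work

Li, Xun, Chen and Brown-Cohen [4] strengthen the guarantees of [3], in a model with no implicit proof. They prove that $\rho^d$ judgments are necessary for a given tree with distinct leaf queries and sensitivity at least $\rho$ at every node. Their proof shows that the function computed by the tree is itself sensitive, so it gives only a constant bound on our problem. Springer and van Wijland [5] construct efficient estimators for suitable wide gates, and assume that a stable honest decomposition is supplied.

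Single-prover verification of robust claims is studied through interactive proofs of proximity [6]. For low-depth computations, queries trade smoothly against communication [7]. Chen, Kalai and Xi [8] apply these protocols to oversight. Known lower bounds include those for a bounded number of rounds [6], under cryptographic assumptions [9], and for random properties [10]. Gur and Rothblum [11] prove a hierarchy in the number of rounds. Our single-prover result is a hierarchy in *communication*, for a promise problem, with an almost maximal gap in queries.

The closest lower bound we know is in a recent preprint [12], which uses bounded independence to rule out small linear and semidefinite formulations. Independence of the input alone cannot give our threshold. A $k$-wise independent string can be recognizable from $k+1$ coordinates, whereas we must fool judges who read almost $N$ coordinates when $k$ is polylogarithmic.

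Several ingredients of our proof are borrowed. Replacing randomness in small batches follows Ajtai and Wigderson [13] and Kane [14]. Combining bounded independence with noise follows Haramaty, Lee and Viola [15]. Lemma A.2 is a switching argument in the style of Håstad [16], and truncating an expansion in a zero-free region is familiar from Barvinok [17].

## 3 Preliminaries

Throughout, $N=2^\ell$ is sufficiently large, and $k$ is even with $100\ell\le k\le N^{1/20}$.

**Measurements.** Let $\mathbb F$ be the field with $N^2$ elements and let $\Sigma=\mathbb F^\ell$. The evidence is a string $x\in\Sigma^N$ of measurements. The human judgment oracle holds each $x_i$ as $b=O(\ell^2)$ bits, in a code that efficiently corrects $b/5$ errors [18]. Our lower bounds let the judge read a whole measurement with one query.

**Stability.** A Boolean function $f$ is *$\rho$-stable at $z$* if every random perturbation that flips each bit with probability at most $\epsilon$ changes $f(z)$ with probability at most $\rho\epsilon$. This is equivalent to fractional block sensitivity at most $\rho$ [3]. By linear programming duality [4, Definition 3.4], it holds exactly when the coordinates have nonnegative weights, of total at most $\rho$, such that every set whose flipping changes $f(z)$ has weight at least 1.

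## 4 Stable arguments and drifting evidence

The weights are all that we need from a decomposition.

**Definition 4.1 (Argument system).** An argument system has finitely many *claims*, which are Boolean functions of $x$, in levels $0,\dots,d$. There is one *root* at level $d$. Each level-0 claim, or *leaf*, is a decision tree reading at most $t$ measurements.

A claim $v$ at level $j\ge1$ has at most $2^{s_j}$ *steps*. A step gives the claims $y$ at level $j-1$ nonnegative weights $w(y)$, of total at most $N$, such that for every $x$,
$$v(x)=0\quad\Longrightarrow\quad\sum_y w(y)\,(1-y(x))\ge1 .$$

The *length* is $\sum_{j=1}^d(s_j+\ell)$. The *cost* at $x$ of a leaf is 1 if it is true and $\infty$ otherwise. For other claims,
$$\mathrm{cost}_x(v)=\min_w\sum_y w(y)\,\mathrm{cost}_x(y),$$
with $0\cdot\infty=0$ and $\min\emptyset=\infty$. The cost of the system is that of its root. It is *sound* if the root is false on every no-instance.

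We place no limit on the number of children or on anyone's running time.

**Lemma 4.2.** Consider a recursive decomposition of width $q$ and depth $d$, with $n$-bit subproblem names and an $a$-bit witness. Suppose that for every witness:

- each permitted step is valid for all $x$;
- each leaf's answer can be found by reading $t$ measurements;
- the top answer is 0 on no-instances.

Let $1\le\rho\le N$. Then there is a sound argument system of length at most $a+\ell+d(qn+q+\ell)$. Its cost is at most $\rho^d$ wherever the prover has a $\rho$-stable tree with top answer 1.

*Proof.* Use the claims "under witness $u$, subproblem $y$ has answer $z$." A step names $q$ children and answers for them at which the gate outputs $z$ and is $\rho$-stable. Give it the weights from Section 3. If the claim is false, flipping the wrong answers changes the gate, so they have weight at least 1. Add a root asserting that some witness gives top answer 1, with one step of weight 1 per witness. ∎

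Our second model allows arbitrary rules and a second debater.

**Definition 4.3 (Public debate with drift).** A protocol has a fixed sequence of turns. In each, Alice or Bob sends a message of a prescribed length, or the judge sends a random message whose distribution depends only on the transcript. All messages are public. At the end, the judge reads at most $t$ measurements, adaptively and with randomness, and names a winner. The *length* is the number of bits sent by the debaters plus the number of judge turns.

In one *tick*, with probability $1/2$, a uniformly random measurement is redrawn uniformly from $\Sigma$. A *schedule* fixes in advance how many ticks occur before the first turn and after each turn. The debaters are unbounded, know the schedule, and see all measurements at all times.

The protocol *solves a problem with drift $\Delta$* if, for every schedule with at most $\Delta$ ticks, Alice's minimax winning probability is at least $2/3$ from each yes-instance and at most $1/3$ from each no-instance.

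## 5 The Hidden Curves Problem

For $a\in\Sigma$, let $\phi(a)\in\mathbb F^N$ list the values at $a$ of all $2^\ell$ multilinear monomials. The *defect* of $x$ counts the linear dependencies among its nonzero measurements:
$$\mathrm{def}(x)=|\{i:x_i\ne0\}|-\mathrm{rank}\{\phi(x_i):x_i\ne0\}.$$
Changing one measurement changes the defect by at most 1.

Put $K=\ell k$. A *curve* is a map $\gamma:\mathbb F\to\Sigma$ whose coordinates are polynomials of degree less than $k$. A set $S$ of positions is a *family* if $x_j=\gamma(\alpha_j)\ne0$ for all $j\in S$, for some curve $\gamma$ and distinct parameters $\alpha_j$. A position is *rich* if it belongs to a family of size $3K$, and *very rich* if it belongs to one of size $6K$. Split the positions into consecutive *groups* of size $g$, the power of two in $[2000\ell,4000\ell)$.

**Definition 5.1.** In the hidden curves problem, $x$ is a yes-instance if at least a third of each group is very rich. It is a no-instance if $\mathrm{def}(x)\le N/100$.

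**Proposition 5.2.** A polynomial-time function of the oracle bits solves the problem and is 72-stable at every yes-instance and every no-instance.

Both main theorems use a quantity $\Delta=O((k\log N)^{15})$, fixed in Section 6.

**Theorem 5.3.** The hidden curves problem has the following properties.

- **Above the threshold.** Some sound argument system of depth 3 and length $O(k\log^2N)$, with $t=1$, has cost at most 12 on every yes-instance.
- **Below the threshold.** There is an efficiently samplable distribution $\mu_1$, producing a yes-instance with probability $1-o(1)$, for which the following holds. Every sound argument system of length at most $k/10$, with $1\le t\le N/(10\Delta)$, satisfies
$$\Pr_{x\sim\mu_1}\left[\mathrm{cost}_x>\frac{N}{10\,t\Delta}\right]>\frac34 .$$

**Theorem 5.4.** For public debates on the hidden curves problem:

1. With no drift, length $\mathrm{polylog}(N)$ and $t=1$ suffice.
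2. With drift $N/1000$, length $O(k\log^2N)$ and $t=24$ suffice, even if Bob is silent.
3. With drift $\Delta$, every protocol of length at most $k/10$ needs $t>N/(10\Delta)$. If Bob is silent, this holds with no drift.

### 5.1 Consequences for prover-estimator debate

The usual setting of [3] has constant width and depth $O(\log n)$. Take $N=\Theta(n^c)$ for a constant $c>20$, and $k=\Theta(n\log^2n)$. Consider any decomposition as in Lemma 4.2, with a witness of $O(n)$ bits. If it gives a $\rho$-stable proof on a quarter of $\mu_1$, then
$$\rho^d\ \ge\ \frac{N}{t\cdot\widetilde O(n^{15})}.$$
For $t=1$, the reward $\rho^{-(d+1)}$ guaranteed to the honest prover is therefore at most $N^{-1+15/c+o(1)}$. The same lower bound on $\rho^d$ applies to the protocol of [4].

The authors of [3] also propose combining their protocol with counterarguments. Theorem 5.4 limits what that can achieve within Definition 4.3. A second debater makes this problem easy, but any short protocol that reads little fails under a few random updates to the evidence.

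## 6 Technical Overview

**The two distributions.** A *packet* is a uniformly random position together with a uniformly random symbol. We identify it with the vector in $\Sigma^N$ having that symbol at that position and zero elsewhere. Adding a packet redraws one measurement.

Put $m=24K$. A *batch* is any sequence of $m$ packets that are $k$-wise independent. A *curve batch* has independent positions and symbols $\gamma(\alpha_1),\dots,\gamma(\alpha_m)$, for a uniformly random curve and fixed distinct parameters.

Let $\mu_1$ be the distribution of a sum of $\lfloor N/m\rfloor$ independent curve batches. Let $\mu_0$ be the distribution of a sum of the same number of fully independent packets.

**Games with noise.** Fix
$$h=\frac k2,\qquad\theta=\frac1{200m^3},\qquad\sigma=\frac{\theta^2}2,\qquad\tau=\left\lceil(16k/\sigma)^2\right\rceil,\qquad\Delta=k\tau .$$
Then $\Delta=O(m^{15})=o(N)$. Let $Pf(x)$ be the expected value of $f$ after $\tau$ ticks starting from $x$.

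A *game of height $D$* is a finite tree with all leaves at depth $D$. Each leaf holds an average of $[0,1]$-valued decision trees reading at most $t$ measurements. An internal node is a weighted average of any number of children, or the maximum or minimum of two. The *static value* $V$ is computed upward using these operations. The *noisy value* $W$ is computed in the same way, except that $P$ is first applied to each child's function.

**Theorem 6.1.** If $D\le k/5$ and $t\le\theta N$, then for both $i\in\{0,1\}$,
$$\mathbb E_{\mu_i}W\le1.1\,\mathbb E_{\mu_{1-i}}W+2^{-k/4}.$$

**Indistinguishability via local expansions.** We replace batches one at a time. It suffices to show that the effect of a batch on the value is almost a sum of terms that each involve at most $k$ packets. Noise alone does not ensure this, since the defect is insensitive to noise and does separate the distributions. We must also use that the game is short.

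We therefore argue by induction on height. We replace maximum and minimum by $(u^p+v^p)^{1/p}$ and $(u^{-p}+v^{-p})^{-1/p}$. Noise makes the effect of a typical packet small *relative to the current value*. After branching on a few exceptional packets, both arguments stay in a complex region where these functions are analytic, and high-order terms decay quickly.

Each level doubles the existing error and adds at most $2^{-k/2}$. This remains negligible while the height is a small multiple of $k$, which is the source of the threshold.

## 7 Discussion and Open Problems

Robustness of a conclusion does not imply that it has a short stable argument. Any characterization of stable decomposability must also account for how much the prover says along a branch.

**Theoretical.** We have not optimized the exponent 15 or the factor $\log^2N$. Is there a threshold at which a constant-factor change in length has the same effect? We also do not know whether every short debate that tolerates all perturbations with small marginals can be turned into a stable argument.

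**Beyond the model.** Our bounds leave room for private channels, long implicit proofs, and cryptography. The last is known to help with robust claims against efficient provers [8]. We expect implicit proofs encoded as probabilistically checkable proofs to help too. It remains to understand when a debater can produce such encodings without carrying out the whole computation.

## A Proof of Theorem 6.1

Given $f:\Sigma^N\to\mathbb R$, a point $x$ and a batch $e$, write $e_A=\sum_{j\in A}e_j$ and $F(A)=f(x+e_A)$. For disjoint $A,J\subseteq[m]$, put
$$\partial_JF(A)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F(A\cup I).$$
Identify sets with their indicator vectors. Then $F$ is the multilinear polynomial $\sum_J\partial_JF(\emptyset)\prod_{j\in J}\zeta_j$. Let $F^{\le k}$ be its part of degree at most $k$, and define
$$\mathrm{err}(f)=\sup\ \mathbb E\,\bigl|F([m])-F^{\le k}([m])\bigr|,$$
where the supremum is over all $x$ and all batch distributions. We use three facts.

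- **(E1)** The functional $\mathrm{err}$ is convex, and is unchanged by translating the input or adding a constant. Hence $\mathrm{err}(Pf)\le\mathrm{err}(f)$.
- **(E2)** The expectation of $F^{\le k}([m])$ is the same for all batches. So changing the batch distribution changes $\mathbb Ef(x+e_{[m]})$ by at most $2\,\mathrm{err}(f)$.
- **(E3)** If $0\le f\le2$, then $|F([m])-F^{\le k}([m])|\le2+2\sum_{j\le k}(2m)^j\le6(4m^2)^h$. An event of probability at most $3(50m^2)^{-h}$ thus contributes at most $18(2/25)^h\le2^{-h-1}$ to the expectation.

### A.1 Noise gives relative smoothness

**Lemma A.1.** Let $H$ take values in $[2^{-h},2]$, let $f=PH$, and let $1\le j\le k$. For every $x$ and independent packets $e_1,\dots,e_j$,
$$\mathbb E\,|\partial_{[j]}F(\emptyset)|\le\sigma^jf(x).$$

*Proof.* A tick adds a *slot* $\xi$, which is blank or a packet with equal probability. Let $P_r$ average over $r$ ticks and put $M_r=P_rH(x)$. For $r\ge\tau$, let
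$$Z=\sum_{I\subseteq[j]}(-1)^{j-|I|}P_rH(x+e_I).$$
For $j$ slots whose nonblank indices form the set $I$, define
$$\chi(\xi_1,\dots,\xi_j)=(-1)^{j-|I|}\,\mathbb E[\,\mathrm{sign}\,Z\mid e_i=\xi_i\text{ for all }i\in I\,].$$
Then $|\chi|\le1$. Its average over any one slot is zero, because the blank and nonblank cases cancel. Expanding over $I$ gives
$$\mathbb E|Z|=2^j\,\mathbb E\bigl[\chi(\xi_1,\dots,\xi_j)\,X\bigr],\qquad X=H(x+\xi_1+\dots+\xi_{r+j}).$$
Since $X$ is symmetric in the slots, we may replace $\chi$ by its average $Y$ over all ordered $j$-tuples of distinct slots.

Expand $\mathbb EY^k$ as an average over $k$ random tuples. A term vanishes if some index occurs exactly once. Otherwise, at least half of the $kj$ index draws repeat an earlier index. Each draw does so with conditional probability at most $k^2/\tau$. Hence
$$\mathbb EY^k\le2^{kj}(k^2/\tau)^{kj/2}.$$
As $k$ is even, $\|Y\|_k\le(2k/\sqrt\tau)^j\le(\sigma/8)^j$.

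Since $X\le2$ and $\mathbb EX=M_{r+j}\ge2^{-h}$,
$$\|X\|_{k/(k-1)}\le M_{r+j}(2/M_{r+j})^{1/k}\le2M_{r+j}.$$
Hölder's inequality now gives
$$\mathbb E|Z|\le(\sigma/2)^jM_{r+j}.\tag{1}$$

For $j=1$ we have $M_{r+1}-M_r=\frac12\mathbb EZ$, so (1) implies $M_{r+1}\le2M_r$. Thus $M_{\tau+j}\le2^jf(x)$, and (1) with $r=\tau$ proves the lemma. ∎

### A.2 Exceptional packets

For $A\subseteq B\subseteq[m]$, the *subcube* $(B,A)$ consists of the sets whose intersection with $B$ is $A$.

**Lemma A.2.** For all disjoint $A,J$ with $|A|<h$ and $1\le|J|\le h$, let $\mathrm{Bad}(A,J)$ be an event determined by the packets in $A\cup J$. Suppose it has probability at most $\theta^{|J|}$ when the packets in $A$ are fixed arbitrarily and those in $J$ are independent.

Then for any batch, except with probability $2(50m^2)^{-h}$, the cube has a partition into subcubes $(B,A)$ such that $|B|<h$ and no $\mathrm{Bad}(A,J)$ with $J\cap B=\emptyset$ holds.

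*Proof.* Start from $(\emptyset,\emptyset)$. Whenever a subcube $(B,A)$ with $|B|<h$ has a bad set $J$ disjoint from $B$, split it into the subcubes $(B\cup J,A\cup I)$ for $I\subseteq J$.

If this process fails, some sequence of splits fixes $u$ coordinates, where $h\le u<2h$. There are at most $2^u$ choices for the sizes of its sets $J$, at most $m^u$ for their elements, and $2^u$ for the subsets $I$. The $u<k$ packets involved are independent. By successive conditioning, all events in a given sequence hold with probability at most $\theta^u$. The failure probability is therefore at most
$$\sum_{u\ge h}(4m\theta)^u\le2(50m^2)^{-h}.\qquad∎$$

**Lemma A.3.** A $[0,1]$-valued decision tree $f$ reading at most $\theta N$ measurements has $\mathrm{err}(f)\le2^{-h}$.

*Proof.* Let $\mathrm{Bad}(A,\{j\})$ hold if the tree reads the position of $e_j$ on input $x+e_A$. Declare no larger set bad. On each subcube from Lemma A.2, $F$ is constant. So when the partition exists, $F$ has degree less than $h$ and equals $F^{\le k}$. Apply (E3) to the remaining event. ∎

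### A.3 One move of a debater

Put $p=4k\le m$, and for $u,v>0$ let
$$\Phi_\pm(u,v)=(u^{\pm p}+v^{\pm p})^{\pm1/p}.$$
These functions are within a factor $2^{1/p}$ of the maximum and minimum respectively. Each is 1-Lipschitz in each argument.

**Lemma A.4.** Let $H_1,H_2$ take values in $[2^{-h},2]$ and put $f_i=PH_i$. Suppose $f=\Phi_\pm(f_1,f_2)\le2$ everywhere. Then
$$\mathrm{err}(f)\le\mathrm{err}(f_1)+\mathrm{err}(f_2)+2^{-h}.$$

*Proof.* Fix $x$ and a batch distribution. Let $F,F_1,F_2$ be the associated set functions, and put $T_i=F_i^{\le k}$.

**A likely event.** Let $\mathrm{Bad}(A,J)$ hold if $|\partial_JF_i(A)|>\theta^{|J|}F_i(A)$ for some $i$. By Lemma A.1 at $x+e_A$ and Markov's inequality, its probability is at most $2(\theta/2)^{|J|}\le\theta^{|J|}$. So Lemma A.2 applies. We also require
$$|\partial_JF_i(\emptyset)|\le(\theta/4)^{|J|}\qquad\text{for }i=1,2\text{ and }h<|J|\le k.\tag{2}$$
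By Lemma A.1, this fails with probability at most $4\sum_{j>h}(2m\theta)^j\le(50m^2)^{-h}$. By (E3), the two failure events together contribute at most $2^{-h-1}$. From now on, assume that the partition exists and (2) holds.

**Analyticity on a subcube.** Fix a part $(B,A)$. We have $T_i(A)=F_i(A)$, and we claim that
$$|\partial_JT_i(A)|\le\theta^{|J|}F_i(A)\qquad\text{for all nonempty }J\subseteq[m]\setminus B.$$
If $|J|\le h$, then $|A\cup J|\le k$, so $\partial_JT_i(A)=\partial_JF_i(A)$. The claim holds because $J$ is not bad. If $|J|>h$, then $\partial_JT_i(A)$ is the sum of $\partial_{I\cup J}F_i(\emptyset)$ over $I\subseteq A$ with $|I\cup J|\le k$. By (2), its magnitude is at most $2^h(\theta/4)^{|J|}\le2^{-h}\theta^{|J|}$, which suffices.

Now let the free variables be complex, with $|\zeta_j|\le33m$, and put $\omega_i=T_i(\zeta)/F_i(A)$. The claim gives
$$|\omega_i-1|\le(1+33m\theta)^m-1\le66m^2\theta\le\frac1{3p}.$$
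Hence $|\omega_i^p-1|\le e^{1/3}-1<2/5$, and so $|\omega_i^{\pm p}-1|\le2/3$. It follows that
$$\Phi_\pm(T_1,T_2)=F(A)\,\omega^{\pm1/p},$$
where $\omega$ is a fixed convex combination of $\omega_1^{\pm p}$ and $\omega_2^{\pm p}$. Since $|\omega-1|\le2/3$, this expression is holomorphic on the polydisc and has modulus at most 6.

In particular, $T_1,T_2>0$ on the whole Boolean cube, so $\Psi=\Phi_\pm(T_1,T_2)$ is defined there. A mixed difference is the integral of the corresponding mixed derivative over a unit cube. Cauchy's estimate with radius $32m$ therefore gives
$$|\partial_J\Psi(A)|\le6(32m)^{-|J|}\qquad\text{for }J\subseteq[m]\setminus B.$$

**Combining the subcubes.** Write $\Psi$ as the sum, over parts, of the part's indicator times the multilinear expansion of $\Psi$ in its free variables. There are at most $2^h$ parts. Each indicator has degree less than $h$ and coefficients of total magnitude at most $2^h$. Terms of degree above $k=2h$ thus require $|J|>h$, and
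$$|\Psi([m])-\Psi^{\le k}([m])|\le4^h\sum_{j>h}m^j\cdot6(32m)^{-j}\le2^{-h-1}.$$

The functions $\Psi$ and $F$ agree on sets of size at most $k$, so $\Psi^{\le k}=F^{\le k}$. Finally, the Lipschitz property gives
$$|F([m])-\Psi([m])|\le\sum_{i=1,2}|F_i([m])-T_i([m])|.$$
Adding these bounds and taking expectations proves the lemma. ∎

### A.4 The whole game

Define $U$ as we defined $W$, but add $\eta=2^{1-h}$ to every leaf and use $\Phi_+,\Phi_-$ for maximum and minimum. By induction, at height $j$,
$$2^{-j/p}(W+\eta)\le U\le2^{j/p}(W+\eta).$$
Since $D/p\le1/20$, every function in this recursion takes values in $[2^{-h},2]$.

Lemmas A.3 and A.4, with (E1), give $\mathrm{err}(U)\le(2^{j+1}-1)2^{-h}$ at height $j$. Replace the batches one at a time, conditioning on all the others and applying (E2). At the root this gives
$$|\mathbb E_{\mu_1}U-\mathbb E_{\mu_0}U|\le4N\,2^{D-h}\le4\cdot2^{-0.29k},$$
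using $N\le2^{k/100}$. Therefore
$$\mathbb E_{\mu_i}W\le2^{1/10}\bigl(\mathbb E_{\mu_{1-i}}W+\eta+4\cdot2^{-0.29k}\bigr),$$
which proves Theorem 6.1. ∎

## B Proofs of the results in Section 5

### B.1 The problem and its distributions

**Lemma B.1.** Every $x$ has at most $2\,\mathrm{def}(x)$ rich positions.

*Proof.* For a curve $\gamma$, the coordinates of $\phi\circ\gamma$ have degree less than $K$. So its values at any $K$ distinct parameters span all its values.

The rich positions are a union of families of size $3K$. Add these families one at a time. If a family has at least $K$ old positions, the rank does not grow. Otherwise it has more than $2K$ new positions, and the rank grows by at most $K$. The rank of the rich positions is thus at most half their number. Adding the other nonzero positions cannot reduce the number of dependencies. ∎

*Proof of Proposition 5.2.* Decode each measurement, using 0 if decoding fails, and accept if the defect is at least $N/12$. By Lemma B.1, yes-instances have defect at least $N/6$. Changing the answer at either kind of instance requires changing more than $0.07N$ measurements, and hence more than $0.014Nb$ oracle bits. Markov's inequality gives stability $1/0.014<72$. ∎

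**Lemma B.2.** With probability $1-o(1)$, a sample from $\mu_0$ has defect 0, and a sample from $\mu_1$ is a yes-instance.

*Proof.* Under $\mu_0$, condition on the packet positions. The occupied positions hold independent uniform symbols. Any fewer than $N$ points are zeros of some nonzero multilinear polynomial, which vanishes at a fresh point with probability at most $\ell/N^2$. So all their vectors are independent except with probability $\ell/N$.

Under $\mu_1$, there are $R=(1-o(1))N$ packets. Call a packet *lone* if no other packet shares its position. Any event about the numbers of packets at each position has probability at most $e\sqrt R$ times its probability under independent Poisson counts of mean $R/N$ [19]. Such a count equals 1 with probability above $0.36$. By Hoeffding's inequality, a group has fewer than $g/3$ counts equal to 1 with probability at most $N^{-2}$. So with probability $1-o(1)$, lone packets occupy a third of every group.

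Given the counts, the lone packets form a uniformly random subset of all packets, of density at least $1/3$. By Hoeffding's inequality for sampling without replacement, a given batch has fewer than $m/4=6K$ of them with probability at most $e^{-m/72}\le N^{-2}$. Also, all packet symbols are nonzero with probability $1-o(1)$. When none of these failures occurs, the position of every lone packet is very rich. ∎

### B.2 Proof of Theorem 5.3

**Above the threshold.** The root claims $\mathrm{def}(x)>N/50$. Below it, each group has a claim that at least a sixth of its positions are rich. Below those, each position has a claim that it is rich. Leaves have the form $x_j=a$. The steps are as follows.

- The root spreads weight 2 evenly over all groups. If the root is false, at most $N/25$ positions are rich, so more than half of the group claims are false.
- A step for a group names $\lceil g/3\rceil$ of its positions and spreads weight 2 evenly over them. If the group claim is false, at least half of these are not rich.
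- A step for position $i$ names a curve $\gamma$, a set of $6K$ positions containing $i$, and distinct parameters with $\gamma(\alpha_j)\ne0$. It gives each leaf $x_j=\gamma(\alpha_j)$ weight $1/(3K)$, and the leaf for $i$ additional weight 1. If $i$ is not rich, either its own leaf or more than $3K$ leaves are false.

Each step is described by $O(k\ell^2)$ bits. On a yes-instance, choosing very rich positions and their families gives cost $2\cdot2\cdot3=12$.

**Below the threshold.** Given a sound system, build a game as follows.

- A leaf claim $y$ becomes the function $1-y$.
- A step becomes an average with weights $w(y)/N$, with the remaining weight on the constant 0.
- A claim at level $j$ becomes a binary tree of minima, of height $s_j$, over its steps. Unused places hold the constant 1.
- At the top, take the minimum of the root and the constant $\beta=N^{-d}$.

Constants are padded to the required height. The game has height $D\le k/5$, and $\beta\ge2^{-k/10}$. Also $t\le N/(10\Delta)\le\theta N$.

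By induction, a false claim at level $j$ has static value at least $N^{-j}$. Thus $V=\beta$ on no-instances. Since $P\min(f_1,f_2)\le\min(Pf_1,Pf_2)$, we have $W\ge P^DV$. A string of defect 0 remains a no-instance after $D\tau\le\Delta$ ticks. By Lemma B.2,
$$\mathbb E_{\mu_0}W\ge(1-o(1))\beta.$$

Now suppose $x$ has cost at most $Q=N/(10t\Delta)$. At each minimum, fix the choice that follows an optimal argument for $x$. The resulting static function is
$$V_*=\beta\sum_y\lambda_y(1-y),$$
where the leaves $y$ are true at $x$, $\lambda_y\ge0$, and $\sum_y\lambda_y\le Q$. Fixing choices can only raise the value, so $W\le P^DV_*$. A true leaf stays true unless a tick touches one of the $t$ positions it reads. Hence
$$W(x)\le\beta Q\,t\Delta/N=\beta/10.$$

We always have $W\le\beta$. If the cost were at most $Q$ with probability at least $1/4$ under $\mu_1$, then $\mathbb E_{\mu_1}W\le0.85\beta$. Theorem 6.1 would give
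$$(1-o(1))\beta\le0.935\beta+2^{-k/4},$$
a contradiction. ∎

### B.3 Proof of Theorem 5.4

**Part 1.** Matrix rank over $\mathbb F$ is computable in Boolean depth $\mathrm{polylog}(N)$ [20]. So the test $\mathrm{def}(x)\ge N/12$ has a fan-in-two formula of such depth in the bits of the symbols, with negations at the inputs. As in [1], Alice chooses a child at each OR and Bob at each AND. The judge checks the literal they reach.

**Part 2.** Use the depth-3 system above. Alice chooses steps, and the judge samples children in proportion to their weights. Repeat 24 times, and let Alice win if all 24 leaves are true at the end.

On a yes-instance, Alice argues from the initial string and ignores the drift. She loses with probability at most $24/1000$. On a no-instance, we may reveal all future ticks to her in advance. The final string has defect at most $N/50$, so its root is false. Each repetition reaches a false leaf with conditional probability at least $1/12$. Alice wins with probability at most $(11/12)^{24}<1/3$.

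**Part 3.** Suppose a protocol has length $D\le k/10$ and $t\le N/(10\Delta)$. Form a game of height $D$, with a maximum for each bit from Alice, a minimum for each bit from Bob, and an average for each judge turn. Its leaves give Alice's winning probability.

The noisy value $W$ places ticks inside messages, which schedules do not allow. To remove them, consider a $c$-bit message $a$ with continuation values $W_a$, and let $I$ be the noisy value just before it. Induction on $c$ gives
$$\max_aP^cW_a\le I\le P^c\max_aW_a\qquad\text{for Alice},$$
$$P^c\min_aW_a\le I\le\min_aP^cW_a\qquad\text{for Bob}.$$

Consider the schedule with $c\tau$ ticks after each $c$-bit message of Alice, $c\tau$ before each $c$-bit message of Bob, and $\tau$ after each judge turn. By backward induction, its minimax value is at most $W$. Exchanging "before" and "after" for both debaters gives a schedule with value at least $W$. Each has $D\tau\le\Delta$ ticks.

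If the protocol solves the problem with drift $\Delta$, it follows that $W\ge2/3$ on yes-instances and $W\le1/3$ on no-instances. Lemma B.2 and Theorem 6.1 then give $2/3\le1.1/3+o(1)$, a contradiction.

Finally, suppose Bob is silent and the protocol is correct with no drift. There are no minimum nodes, so $W\le P^DV$, which is at most $1/3$ at strings of defect 0. At a yes-instance, fixing Alice's optimal static strategy gives
$$W\ge\frac23-\frac{t\Delta}N\ge\frac{17}{30}.$$
Since $17/30>1.1/3$, Theorem 6.1 again gives a contradiction. ∎
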